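# A short existence proof for quasi-convex equilibrium problems with recovery sequences

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 91A11, 49J40, 49J45, 47H10.

*Key words and phrases.* Equilibrium problems, KKM lemma, Nash games, Γ-convergence, penalty methods.

**Abstract**

A short proof of the existence theorem of Hintermüller and Stengl for equilibrium problems is given. The theorem concerns functionals on a convex, weakly compact set that are quasi-convex in their first argument, are weakly lower semi-continuous, and admit recovery sequences. It is derived from the Knaster–Kuratowski–Mazurkiewicz lemma on a simplex and weak compactness, without best responses or set-valued fixed point theorems. Existence for generalized Nash games follows under corresponding assumptions. Finally, the Mosco-convergence of penalized Nash games and quasi-variational inequalities is reduced to one estimate, given lower semi-continuity on the diagonal and feasible, strongly convergent recovery sequences.

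## 1 Introduction

Nash games and quasi-variational inequalities (abbr.: QVIs) ask for a point that solves a minimization problem depending on that same point. Hintermüller and Stengl [HS21] treat them in a common form: Given a subset $U_{\rm ad}$ of a Banach space and a functional $\mathcal E$ on $U_{\rm ad}\times U_{\rm ad}$, find $u\in U_{\rm ad}$ with

$$\mathcal E(u,u)\le \mathcal E(v,u)\quad\text{for all } v\in U_{\rm ad}. \tag{1}$$

Their central abstract results are an existence theorem [HS21, Theorem 5] and the stability of solutions under a generalized Γ-convergence [HS21, Theorem 11]. Neither is labeled the main theorem. We take the existence theorem as our main subject, since the stability theorem follows from its definition by one chain of inequalities, which we do not claim to shorten. We also simplify the convergence proofs for penalizations through which the stability theorem is applied.

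The existence proof in [HS21] follows the classical scheme of Nash and Debreu (cf. [Deb52]). One shows that $u\mapsto\operatorname{argmin}\mathcal E(\cdot,u)$ has non-empty, closed, convex values and a closed graph. Then one invokes the theorem of Fan and Glicksberg ([Fan52], [Gli52]). That theorem is usually obtained by approximation from Kakutani's, and Kakutani's by another approximation from Brouwer's (cf. [Kak41], and [GLPT26] for a recent treatment). Related existence results use continuous selections (cf. [CHS19]). The most economical earlier route known to us keeps the analysis of the argmin operator and obtains the fixed point theorem from the Knaster–Kuratowski–Mazurkiewicz (abbr.: KKM) lemma, as done by Park ([Par00], [Par02]).

We apply the KKM lemma to inequality (1) itself, after allowing the first argument on each side to move. Two ideas are borrowed. Combining the KKM lemma with quasi-convexity and compactness is due to Fan ([Fan61], [Fan72]). Admitting an error in a convex neighborhood of zero, and then shrinking that neighborhood, comes from the fixed point literature ([Fan52], [Gli52], [Par00]). Our contribution is the choice of the sets (2) below, which makes both the argmin operator and the fixed point theorem unnecessary.

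Section 2 contains the existence proof and its consequences for Nash games. Section 3 treats Γ-convergence and penalization.

## 2 Equilibrium Problems

Throughout, $U$ is a real Banach space with dual $U^*$, and $\rightharpoonup$ denotes weak convergence. Sequences of arguments and their limits are taken in $U_{\rm ad}\subseteq U$. Semi-continuity is meant in the sequential sense, which is implied by the topological one. The indicator $I_M$ equals $0$ on $M$ and $+\infty$ elsewhere.

**Definition 1** (cf. [HS21, Definition 1])**.** An *equilibrium* of $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ is a point $u\in U_{\rm ad}$ satisfying (1).

In [HS21], each $\mathcal E(\cdot,u)$ is also required to be finite somewhere. We do not need this. When it holds, (1) forces $\mathcal E(u,u)<\infty$.

### 2.1 Existence

We use two classical results. The first is the finite-dimensional consequence of Sperner's lemma from which Brouwer's theorem is commonly derived.

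**Lemma 2** (cf. [KKM29])**.** *Let $F_1,\dots,F_m$ be closed subsets of $\Delta:=\{\lambda\in[0,1]^m:\sum_j\lambda_j=1\}$. If every $\lambda\in\Delta$ lies in some $F_j$ with $\lambda_j>0$, then $F_1\cap\dots\cap F_m\ne\emptyset$.*

**Theorem 3** (Eberlein–Šmulian, cf. [Meg98, Theorem 2.8.6])**.** *A subset of a Banach space is weakly compact if and only if it is weakly sequentially compact.*

In particular, a weakly sequentially closed subset of a weakly compact set is weakly compact, and hence weakly closed. The proof in [HS21] needs this fact as well, since it tests the closedness of a graph on sequences.

**Theorem 4** (Existence)**.** *Let $U_{\rm ad}\subseteq U$ be non-empty, convex and weakly compact. Suppose that $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ has the following properties:*

*(i) $\mathcal E(\cdot,u)$ is quasi-convex for every $u\in U_{\rm ad}$.*

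*(ii) If $w^n\rightharpoonup w$ and $u^n\rightharpoonup u$, then $\mathcal E(w,u)\le\liminf_n\mathcal E(w^n,u^n)$.*

*(iii) Given $u^n\rightharpoonup u$ and $v\in U_{\rm ad}$, some sequence $v^n\rightharpoonup v$ satisfies $\limsup_n\mathcal E(v^n,u^n)\le\mathcal E(v,u)$.*

*Then $\mathcal E$ has an equilibrium.*

*Proof.* Let $Q$ be the set of seminorms $q=|\ell_1|+\dots+|\ell_k|$ with $k\in\mathbb N$ and $\ell_i\in U^*$. They are weakly continuous, and the sets $\{q\le1\}$ form a base of weak neighborhoods of zero. With $u,v,w,x$ ranging over $U_{\rm ad}$, put

$$A_q(x):=\left\{u:\ \begin{array}{l}\text{for every } v \text{ with } q(v-x)<1 \text{ there is } w\\ \text{with } q(w-u)\le1 \text{ and } \mathcal E(w,u)\le\mathcal E(v,u)\end{array}\right\}. \tag{2}$$

*Step 1: $A_q(x)$ is weakly closed.* By Theorem 3 it suffices to consider sequences. Let $A_q(x)\ni u^n\rightharpoonup u$ and $q(v-x)<1$, and take $v^n$ from (iii). For large $n$ we have $q(v^n-x)<1$, so there is $w^n$ with $q(w^n-u^n)\le1$ and $\mathcal E(w^n,u^n)\le\mathcal E(v^n,u^n)$. Pass to a subsequence with $w^n\rightharpoonup w$. Then $q(w-u)\le1$ and

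$$\mathcal E(w,u)\le\liminf_{n\to\infty}\mathcal E(w^n,u^n)\le\limsup_{n\to\infty}\mathcal E(v^n,u^n)\le\mathcal E(v,u).$$

*Step 2: $A_q(x_1)\cap\dots\cap A_q(x_m)\ne\emptyset$ for all $x_1,\dots,x_m$.* We apply Lemma 2 to the closed sets $F_j:=\{\lambda\in\Delta:\sum_i\lambda_ix_i\in A_q(x_j)\}$. Suppose that its hypothesis fails at $\lambda$, and let $u:=\sum_j\lambda_jx_j$. For each $j$ with $\lambda_j>0$ there is then $v_j$ with $q(v_j-x_j)<1$ and

$$\mathcal E(w,u)>\mathcal E(v_j,u)\quad\text{whenever } q(w-u)\le1.$$

The point $w:=\sum_{\lambda_j>0}\lambda_jv_j$ satisfies $q(w-u)\le\sum_{\lambda_j>0}\lambda_j\,q(v_j-x_j)<1$. Thus $\mathcal E(w,u)>\max_{\lambda_j>0}\mathcal E(v_j,u)$, contradicting (i).

*Step 3: Conclusion.* By Steps 1 and 2 and compactness, $A_q:=\bigcap_xA_q(x)$ is non-empty and weakly closed. Since $x=v$ is allowed in (2),

$$A_q=\{u:\text{ for every } v \text{ there is } w \text{ with } q(w-u)\le1 \text{ and } \mathcal E(w,u)\le\mathcal E(v,u)\}.$$

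Hence $A_{p+q}\subseteq A_p\cap A_q$ for $p,q\in Q$, and compactness yields a point $u$ in every $A_q$. Fix $v$. The set $\{w:\mathcal E(w,u)\le\mathcal E(v,u)\}$ meets every weak neighborhood of $u$, and it is weakly closed by (ii) and Theorem 3. It therefore contains $u$, which is (1). □

Bounded, closed, convex subsets of a reflexive space are weakly compact. Thus Theorem 4 contains [HS21, Theorem 5] in full. The lower bound on $\mathcal E(\cdot,u)$ and the hypothesis on the mapping $u\mapsto\operatorname{dom}(\mathcal E(\cdot,u))$ imposed there are not needed.

In comparison with the best response route, Step 1 takes about as much work as the verification of the closed graph alone. The existence of minimizers and the properties of the argmin sets drop out, and Steps 2 and 3 replace the entire proof of the fixed point theorem. Some input as strong as Lemma 2 is unavoidable: for a continuous self-map $g$ of a simplex, Theorem 4 with $\mathcal E(v,u)=|v-g(u)|$ gives Brouwer's theorem.

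The tolerances in (2) are what allow Fan's method to work here. His sets $\{u:\mathcal E(u,u)\le\mathcal E(x,u)\}$ need not be closed under (i)–(iii). For $U_{\rm ad}=[0,1]$, $\mathcal E(v,u)=I_{\{1-u\}}(v)$ and $x=0$, one obtains $[0,1)$. In (2), the strict inequality leaves room for the recovery sequence, and the non-strict one survives the passage to the limit.

### 2.2 Nash Equilibrium Problems

Let $U=U_1\times\dots\times U_N$ and $U_{\rm ad}=\prod_iU^i_{\rm ad}$. Player $i$ has an objective $\mathcal J_i:U_{\rm ad}\to\mathbb R$ and a feasible set $C_i(u_{-i})\subseteq U^i_{\rm ad}$, where $u_{-i}$ collects the strategies of the other players. Write $C(u):=\prod_iC_i(u_{-i})$. The *generalized Nash equilibrium problem* (abbr.: GNEP) asks for $u\in C(u)$ such that each $u_i$ minimizes $\mathcal J_i(\cdot,u_{-i})$ over $C_i(u_{-i})$.

As in [HS21], we call $C$ *completely lower semi-continuous* if, whenever $u^n\rightharpoonup u$, every $v\in C(u)$ is a strong limit of points $v^n\in C(u^n)$.

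Sums do not preserve quasi-convexity, so the proof of [HS21, Theorem 6] goes through the fixed point argument a second time. The familiar device of taking the largest regret avoids this.

**Theorem 5** (Existence for GNEPs)**.** *Let each $U^i_{\rm ad}$ be non-empty, convex and weakly compact, and assume:*

*(i) Every $\mathcal J_i(\cdot,u_{-i})$ is quasi-convex.*

*(ii) $C$ is completely lower semi-continuous with non-empty, convex values, and $G:=\{(v,u):v\in C(u)\}$ is weakly sequentially closed.*

*(iii) On $G$, each function $(v,u)\mapsto\mathcal J_i(v_i,u_{-i})$ is weakly lower semi-continuous, and is upper semi-continuous along sequences with $v^n\to v$ and $u^n\rightharpoonup u$.*

*Then the GNEP has a solution.*

*Proof.* The value $m_i(u):=\min_{v\in C(u)}\mathcal J_i(v_i,u_{-i})$ is attained by weak sequential compactness and (iii). We check its continuity along $u^n\rightharpoonup u$ by the argument of Berge [Ber63].

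Choose minimizers $v^n$ for $m_i(u^n)$, and a subsequence that realizes $\liminf_nm_i(u^n)$ and satisfies $v^n\rightharpoonup v$. Then $v\in C(u)$, and (iii) gives $m_i(u)\le\liminf_nm_i(u^n)$. Conversely, approximating a minimizer for $m_i(u)$ strongly by points of $C(u^n)$ gives $\limsup_nm_i(u^n)\le m_i(u)$.

Now define

$$\mathcal E(v,u):=\max_{1\le i\le N}\big(\mathcal J_i(v_i,u_{-i})-m_i(u)\big)+I_{C(u)}(v).$$

This functional is quasi-convex in $v$ and weakly lower semi-continuous. A recovery sequence is supplied by (ii) and (iii) if $v\in C(u)$, and by $v^n=v$ otherwise. Theorem 4 yields an equilibrium $u$. As $C(u)$ is a product, $\min_v\mathcal E(v,u)=0$. Hence $\mathcal E(u,u)=0$, so $u$ solves the GNEP. □

The existence of variational equilibria for a shared constraint $\mathcal F$ [HS21, Theorem 7] follows by applying Theorem 4 on the set $\mathcal F$ to $\mathcal E(v,u)=\sum_i\mathcal J_i(v_i,u_{-i})$.

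## 3 Γ-Convergence of Equilibrium Problems

In this section, $U_{\rm ad}$ need not be convex or weakly compact.

**Definition 6** (cf. [HS21, Definitions 8 and 9])**.** Let $\mathcal E_n,\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$. We say that $\mathcal E_n$ *weakly Γ-converges* to $\mathcal E$ if, whenever $u^n\rightharpoonup u$:

(i) $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.

(ii) Each $v\in U_{\rm ad}$ admits $v^n\rightharpoonup v$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

Using strong convergence throughout defines *Γ-convergence*. Keeping $u^n\rightharpoonup u$ but requiring $v^n\to v$ defines *Mosco-convergence*, which implies weak Γ-convergence.

For completeness we include [HS21, Theorem 11] with the argument given there, making the passage to subsequences explicit. Related stability results appear in [LM97], [GP09] and [CFL26].

**Theorem 7.** *Let $\mathcal E_n$ (weakly) Γ-converge to $\mathcal E$, and let $u^n$ be an equilibrium of $\mathcal E_n$. Then any (weak) limit $u$ of a subsequence $(u^{n_k})$ is an equilibrium of $\mathcal E$.*

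*Proof.* Replace the terms outside the subsequence by $u$. Given $v$, take $v^n$ from Definition 6(ii). Then

$$\mathcal E(u,u)\le\liminf_{k\to\infty}\mathcal E_{n_k}(u^{n_k},u^{n_k})\le\limsup_{k\to\infty}\mathcal E_{n_k}(v^{n_k},u^{n_k})\le\mathcal E(v,u).\qquad\square$$

For penalizations, [HS21] verifies Definition 6 separately for each problem class. Feasible and infeasible limits are distinguished, and the unpenalized terms are bounded from below. These steps can be omitted by freezing the penalty parameter, as is customary for increasing sequences of functionals (cf. [DM93, Chapter 5]).

**Theorem 8** (Convergence of penalized problems)**.** *Let $C:U_{\rm ad}\rightrightarrows U_{\rm ad}$ and $\mathcal G,\pi:U_{\rm ad}\times U_{\rm ad}\to\mathbb R$, where $\pi\ge0$ and $\pi(v,u)=0$ exactly when $v\in C(u)$. Assume:*

*(i) The functions $u\mapsto\mathcal G(u,u)$ and $u\mapsto\pi(u,u)$ are weakly lower semi-continuous on $U_{\rm ad}$.*

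*(ii) Given $u^n\rightharpoonup u$ and $v\in C(u)$, there are $v^n\in C(u^n)$ with $v^n\to v$ and $\limsup_n\mathcal G(v^n,u^n)\le\mathcal G(v,u)$.*

*If $\gamma_n\to\infty$, then $\mathcal E_n:=\mathcal G+\gamma_n\pi$ Mosco-converges to $\mathcal E(v,u):=\mathcal G(v,u)+I_{C(u)}(v)$.*

*Proof.* Let $u^n\rightharpoonup u$. For each $\gamma>0$ we eventually have $\mathcal E_n\ge\mathcal G+\gamma\pi$. By (i),

$$\liminf_{n\to\infty}\mathcal E_n(u^n,u^n)\ge\sup_{\gamma>0}\big(\mathcal G(u,u)+\gamma\pi(u,u)\big)=\mathcal E(u,u).$$

If $v\in C(u)$, the sequence in (ii) is a recovery sequence because $\pi(v^n,u^n)=0$. Otherwise $\mathcal E(v,u)=\infty$, and we take $v^n=v$. □

### 3.1 Application to Penalized Nash Equilibrium Problems

Let $\mathcal G(v,u):=\sum_i\mathcal J_i(v_i,u_{-i})$. Assume that $\pi$ and all $\mathcal J_i$ are weakly lower semi-continuous. Since $\mathcal G(u,u)=\sum_i\mathcal J_i(u)$, condition (i) of Theorem 8 holds. Condition (ii) holds if $C$ is completely lower semi-continuous and each $\mathcal J_i$ is upper semi-continuous along $v_i^n\to v_i$, $u^n_{-i}\rightharpoonup u_{-i}$. This proves [HS21, Theorem 12], without using the lower bounds or the closed graph assumed there.

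For a shared constraint, take $C\equiv\mathcal F$ and $\pi(v,u)=\pi_{\mathcal F}(v)$, where $\pi_{\mathcal F}\ge0$ is weakly lower semi-continuous with zero set $\mathcal F$. Condition (ii) is then the recovery hypothesis of [HS21, Theorem 13]. We obtain that theorem provided $\sum_i\mathcal J_i$ is weakly lower semi-continuous on $U_{\rm ad}$.

The statement in the preprint asks for this semi-continuity only on $\mathcal F$, which is not enough. Take $N=1$, $U_{\rm ad}=[0,1]$, $\mathcal F=\{0\}$, $\pi_{\mathcal F}(v)=v$ and $\gamma_n=n$. Let $\mathcal J_1(v)=-1/(1-v)$ for $v<1$ and $\mathcal J_1(1)=0$. The printed hypotheses hold, but $u^n=1-n^{-2}$ gives $\mathcal E_n(u^n,u^n)\le n-n^2\to-\infty$, whereas $\mathcal E(1,1)=+\infty$.

### 3.2 Application to Penalized Quasi-Variational Inequalities

Let $U_{\rm ad}=U$, and let $A\in\mathcal L(U,U^*)$ be coercive, with symmetric part $A_{\rm sym}$ and anti-symmetric part $A_{\rm anti}$. Assume that $C$ is completely lower semi-continuous and that $\pi$ is weakly lower semi-continuous. Let $f:U\to U^*$ satisfy

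$$f(u^n)\rightharpoonup f(u)\quad\text{and}\quad\limsup_{n\to\infty}\langle f(u^n),u^n\rangle\le\langle f(u),u\rangle\qquad\text{whenever } u^n\rightharpoonup u.$$

Set

$$\mathcal G(v,u):=\tfrac12\langle A_{\rm sym}v,v\rangle+\langle A_{\rm anti}u-f(u),v\rangle.$$

On the diagonal, $\mathcal G(u,u)=\frac12\langle Au,u\rangle-\langle f(u),u\rangle$. The first term is convex and continuous, and the second is weakly lower semi-continuous by assumption. Thus condition (i) of Theorem 8 holds.

If $v^n\to v$ and $u^n\rightharpoonup u$, then $A_{\rm anti}u^n-f(u^n)\rightharpoonup A_{\rm anti}u-f(u)$, so $\mathcal G(v^n,u^n)\to\mathcal G(v,u)$. Together with the complete lower semi-continuity of $C$, this gives (ii) and proves [HS21, Theorem 14].

## 4 Conclusion

The existence theorem of [HS21] follows from two properties of the sets (2). They are closed by lower semi-continuity and the recovery condition, and they satisfy the KKM covering condition by quasi-convexity. The existence results for Nash games are consequences of this theorem. The three penalization theorems of [HS21] follow from one estimate, with a corrected semi-continuity hypothesis in the case of shared constraints.
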